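# Hubs, Crossings, and the Least Coherence of Noisy Second-Order Consensus Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pseudofractal scale-free webs and Sierpiński gaskets are planar networks with $N$ vertices and $2N-3$ edges. Xu et al. showed that their second-order coherence $H_{\rm SO}$ grows roughly as $N^{0.26}$ and $N^{1.93}$, respectively. We determine how far such scalings can be lowered by hubs and by edge crossings. Among connected networks with at most $2N-3$ edges, maximum degree at most $\Delta$, where $\Delta\ge3$, and crossing number at most $X$, the least $H_{\rm SO}$ is of order
$$1+\frac{N\log^2(2+X/\Delta^2)}{X+\Delta^2}.$$
With the exact degree sequence of the gasket, $\Theta(N\log^2N)$ crossings are necessary and sufficient for bounded $H_{\rm SO}$, while bounded first-order coherence takes $\Theta(N)$. Hubs obeying a power law with exponent $\gamma\ge3$ do not reduce the order of the second-order cost. The lower bounds come from a new inequality between the crossing number and the whole Laplacian spectrum. The upper bounds are attained by small-world networks.

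## I. Introduction

Agents that run a consensus protocol under noise keep fluctuating around their average. The mean variance of these fluctuations is the network coherence [2]. For second-order protocols, which model vehicle formations and clock synchronization, it depends strongly on the communication graph.

Xu, Wu, Zhang, Zhang, Kan, and Chen [1] computed it for two families with equal numbers of vertices and edges. They found $H_{\rm SO}=\Theta(N^{\log_34-1})$ for pseudofractal scale-free webs (PSFWs) and $H_{\rm SO}=\Theta(N^{\log_325-1})$ for Sierpiński gaskets. They inferred that a sparse network needs scale-free small-world structure to scale sublinearly.

Bounded-degree expanders have bounded $H_{\rm SO}$, so this inference requires a further hypothesis. The two families in [1] suggest one, since both are planar, whereas an expander has crossing number of order $N^2$. This leads to a quantitative question: how far from planar must a network be in order to do without hubs? We answer it up to constant factors.

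First, we prove that every connected graph $G$ with $N\ge4$ vertices, degrees $d(v)$, Laplacian eigenvalues $\lambda_k$, and crossing number $\operatorname{cr}(G)$ satisfies
$$\operatorname{cr}(G)+\sum_v d(v)^2\ \ge\ cN^2\sum_{k=2}^N\frac{\lambda_k^2}{k^2} \tag{1}$$
and
$$H_{\rm SO}\cdot\Big(\operatorname{cr}(G)+\sum_v d(v)^2\Big)\ \ge\ cN\log^2N, \tag{2}$$
where $c>0$ is an absolute constant.

Then, we construct sparse small-world networks that meet the underlying eigenvalue bound, truncated at a constant, for all $k$ at once. They can be given exactly the degree sequence of a gasket.

Finally, we determine the order of the least coherence for every crossing budget, under a maximum degree bound, under a power-law degree bound, and for the degree sequence of the gasket. In particular, a gasket can be rewired, with every degree preserved, to match the scaling of a PSFW using $\Theta(N^{2-\log_34}\log^2N)=o(N)$ crossings. No smaller order suffices.

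## II. Preliminaries

This section fixes notation, states the known results that we use, and reviews earlier work.

### A. Graphs, Laplacian Eigenvalues and Crossings

Graphs are finite, simple, and connected. A graph $G=(V,E)$ has $N$ vertices and $M$ edges. Its sorted degrees are $d_1\ge\dots\ge d_N$, and $\bar d_k=(d_1+\dots+d_k)/k$. Hardy's inequality gives
$$\sum_{k=1}^N\bar d_k^{\,2}\le4\sum_v d(v)^2. \tag{3}$$

The Laplacian $\mathbf L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, pseudoinverse $\mathbf L^+$, and quadratic form
$$\mathcal E(f)=\sum_{uv\in E}(f(u)-f(v))^2 .$$
For nonempty $S\subseteq V$, let $\mathbf L_S$ be the matrix of the quadratic form $g\mapsto\min\{\mathcal E(f):f|_S=g\}$ on $\mathbb R^S$. Its eigenvalues $0=\lambda_1(S)<\lambda_2(S)\le\cdots$ are the Steklov eigenvalues of $S$. Note that $\lambda_k(V)=\lambda_k$.

In a plane drawing, edges are simple arcs whose interiors avoid the vertices, and each crossing lies on exactly two edges. The crossing number $\operatorname{cr}(G)$ is the least number of crossings in a drawing.

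We say that $G$ has *gasket degrees* if three vertices have degree 2 and all others have degree 4. The $n$th Sierpiński gasket has these degrees, and its order $(3^{n+1}+3)/2$ is divisible by 3.

The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless stated otherwise. We write $a\asymp b$ if $cb\le a\le Cb$. Logarithms are natural unless a base is shown.

### B. Noisy Consensus Dynamics

Let $\xi$ be white noise with independent coordinates of unit intensity. The first-order system is $\dot x=-\mathbf Lx+\xi$, and the second-order system is $\ddot x=-\mathbf Lx-\mathbf L\dot x+\xi$. Their coherences are [1], [2]
$$H_{\rm FO}=\frac1{2N}\sum_{k=2}^N\frac1{\lambda_k},\qquad H_{\rm SO}=\frac1{2N}\sum_{k=2}^N\frac1{\lambda_k^2}.$$
In the second-order system, the deviation of agent $v$ from the average has steady-state variance $\sigma_v^2=\frac12((\mathbf L^+)^2)_{vv}$. The mean of these variances is $H_{\rm SO}$.

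If $M\le2N-3$, the nonzero eigenvalues have mean at most 4. Convexity then gives
$$H_{\rm FO}\ge1/16,\qquad H_{\rm SO}\ge1/64. \tag{4}$$

**Lemma II.1.** *For every nonempty $S\subseteq V$,*
$$2\sum_{v\in S}\sigma_v^2\ge\sum_{k=2}^{|S|}\lambda_k(S)^{-2}.$$

*Proof.* If $y$ is supported on $S$ and has sum zero, then
$$y^T\mathbf L^+y=\max_{f\in\mathbb R^V}\big(2y^Tf-\mathcal E(f)\big)=\max_{g\in\mathbb R^S}\big(2y^Tg-g^T\mathbf L_Sg\big)=y^T\mathbf L_S^+y.$$
Thus $\mathbf L_S^+=\Pi(\mathbf L^+)_{SS}\Pi$, where $\Pi$ is the orthogonal projection onto the vectors of sum zero in $\mathbb R^S$. Taking Frobenius norms,
$$\|\mathbf L_S^+\|_F^2\le\sum_{v\in S}\sum_{u\in V}(\mathbf L^+_{uv})^2=2\sum_{v\in S}\sigma_v^2.\qquad\blacksquare$$

### C. Known Tools

**Circle packing** [5]. The vertices of any finite planar graph can be represented by closed disks in the plane with disjoint interiors, so that adjacent vertices have tangent disks.

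**Disjoint annuli** ([6, Corollary 3.2]; see also [7, Proposition 2.1]). For an annulus $A=\{z:r\le|z-a|<R\}$ with $0\le r<R<\infty$, put $2A=\{z:r/2\le|z-a|<2R\}$. There is an absolute $c_0>0$ with the following property. For every finite non-atomic Borel measure $\mu$ on $\mathbb R^2$ and every integer $n\ge1$, there are annuli $A_1,\dots,A_n$ such that the sets $2A_i$ are disjoint and $\mu(A_i)\ge c_0\mu(\mathbb R^2)/n$.

**Cubic expanders** ([8], with Cheeger's inequality). For every even $n\ge4$, some cubic graph on $n$ vertices has $\lambda_2\ge c$ and diameter at most $C\log n$.

### D. Related Work

Coherence has mostly been computed for particular families, including tori [2], fractals [3], and scale-free models [1], [4].

Upper bounds on eigenvalues give lower bounds on coherence. For planar graphs of maximum degree $\Delta$, Spielman and Teng [9] proved $\lambda_2\le8\Delta/N$. Kelner, Lee, Price, and Teng [10] proved $\lambda_k\le C\Delta k/N$. For the normalized Laplacian, Lee [11] replaced $\Delta$ by $\bar d_k$.

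Building on [12], Kolbe and Spalding-Jamieson [13] recently obtained the optimal bound $\lambda_k\le C\Delta(g+k)/N$ for genus $g$, together with its Steklov version. Since $g\le\operatorname{cr}(G)$, it yields
$$H_{\rm SO}\ge\frac{cN}{\Delta^2(\operatorname{cr}(G)+1)}. \tag{5}$$
Our result replaces the product in this denominator by a sum and supplies the missing squared logarithm.

In graph drawing, $\operatorname{cr}(G)+\sum_vd(v)^2$ is known to be at least a constant times the squared bisection width [14]–[16]. This implies the term $k=2$ of (1). Leighton [14] also accumulated crossings over many scales for the mesh of trees. We know of no earlier inequality that sums over the spectrum as (1) does.

Our test functions combine circle packing, as in [9], with the annulus method of [6], [17]. Our construction has the shape of Leiserson's fat-trees [18]. Its planar case is a version of the thickened binary trees of Gurel-Gurevich and Nachmias [19], and its analysis uses block averaging of the kind found in [13]. For planar networks our results are therefore close to [11] and [19]. The contribution is the sharp dependence on the crossing number.

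## III. Coherence of Networks with Few Crossings

In this section, we show that crossings enter the eigenvalue bounds in the same way as a second degree sequence, whose squares sum to at most $\operatorname{cr}(G)$.

### A. Test Functions from a Drawing

Write $\operatorname{osc}_D\phi=\max_D\phi-\min_D\phi$.

**Lemma III.1.** *For each annulus $A$ there is a continuous $\phi:\mathbb R^2\to[0,1]$, equal to 1 on $A$ and to 0 outside $2A$, such that*
$$\sum_D(\operatorname{osc}_D\phi)^2\le144$$
*for every finite family of closed disks with disjoint interiors.*

*Proof.* Let $\psi_\rho(z)=\min\{1,\max\{0,2-|z-a|/\rho\}\}$. For a disk $D$ of radius $r_D$, put $r_D'=\min\{r_D,\rho/2\}$. Then $\operatorname{osc}_D\psi_\rho\le2r_D'/\rho$.

If this oscillation is nonzero, $D$ contains a point $z$ with $|z-a|<2\rho$. Shrinking $D$ towards $z$ gives a disk of radius $r'_D$ that lies in $D$ and within distance $3\rho$ of $a$. Comparing areas gives $\sum_D(\operatorname{osc}_D\psi_\rho)^2\le36$.

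Now take $\phi=\psi_R-\psi_{r/2}$, omitting the second term if $r=0$. ∎

**Lemma III.2.** *Fix a drawing of $G$ with finitely many crossings. Let $t_e$ be the number of crossings on edge $e$, and let $m(t)=|\{e:t_e>t\}|$. For every $S\subseteq V$ of size $s$, every $2\le k\le s/2$, and every $t\ge0$,*
$$s\,\lambda_k(S)\le C\big(k\bar d_k+kt+m(t)\big).$$

*Proof.* The trace of $\mathbf L_S$ is at most $\sum_{v\in S}d(v)\le s\bar d_k$, so $\lambda_k(S)\le2\bar d_k$. This proves the claim when $k>c_0s/2304$. Assume from now on that $k\le c_0s/2304$.

Turn each crossing into a vertex, merge parallel edges, and take a circle packing $(D_x)$ of the resulting planar graph. Let $\mu$ be the sum over $v\in S$ of the uniform probability measures on $D_v$. Choose $2k$ annuli whose doubles are disjoint and which satisfy
$$\mu(A_i)\ge c_0s/(2k)\ge1152.$$
Let $\phi_i$ be given by Lemma III.1. Let $f_i(x)$ be its value at the center of $D_x$, and put $\omega_i(x)=\operatorname{osc}_{D_x}\phi_i$. The functions $f_i$ have disjoint supports.

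We first bound their mass. At least $\mu(A_i)$ of the disks $D_v$ with $v\in S$ meet $A_i$, and at most 576 disks have $\omega_i>1/2$. Hence $f_i\ge1/2$ on at least $\mu(A_i)/2$ vertices of $S$, and
$$\sum_{v\in S}f_i(v)^2\ge\frac{c_0s}{16k}. \tag{6}$$

We next bound their total energy in $G$. Put $F=(f_1,\dots,f_{2k})$ and $\omega(x)=(\sum_i\omega_i(x)^2)^{1/2}$. Lemma III.1 and the disjointness of the supports give
$$\sum_x\omega(x)^2\le288k,\qquad\|F(u)-F(v)\|^2\le2. \tag{7}$$
Tangent disks share a point, so $\|F(x)-F(y)\|\le\omega(x)+\omega(y)$ whenever $D_x$ and $D_y$ are tangent. Follow an edge $e=uv$ through its crossings $x\in e$. By Cauchy–Schwarz,
$$\|F(u)-F(v)\|^2\le3a_u+3a_v+12\,t_e\sum_{x\in e}\omega(x)^2, \tag{8}$$
where $a_v=\min\{1,\omega(v)^2\}$. The truncation at 1 is allowed because the left side is at most 2.

Separating the $k$ largest degrees from the others gives
$$\sum_vd(v)a_v\le k\bar d_k+288k\bar d_k.$$
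Use (8) on edges with $t_e\le t$, and the bound 2 from (7) on the remaining $m(t)$ edges. Each crossing lies on two edges, so
$$Q:=\sum_{i=1}^{2k}\mathcal E(f_i)\le867k\bar d_k+6912kt+2m(t).$$

Choose $k$ of the functions with $\mathcal E(f_i)\le Q/k$. An edge meets at most two supports, so their linear combinations satisfy
$$\mathcal E\Big(\sum\alpha_if_i\Big)\le\frac{2Q}k\sum\alpha_i^2.$$
By (6) and the min–max principle, $\lambda_k(S)\le32Q/(c_0s)$. ∎

### B. Bounds for Eigenvalues and Network Coherence

The threshold $t$ can be chosen separately for each $k$. The key point is that these choices draw on one common supply of crossings.

**Theorem III.3.** *For every graph $G$ there are numbers $\tau_1\ge\tau_2\ge\dots\ge0$ with $\sum_k\tau_k^2\le\operatorname{cr}(G)$ such that, for every $S\subseteq V$ of size $s$ and every $2\le k\le s/2$,*
$$\lambda_k(S)\le C\,\frac ks\,(\bar d_k+\tau_k). \tag{9}$$
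*In particular, (1) holds.*

*Proof.* Take an optimal drawing and define
$$\theta_k=\min\{t\ge0:m(t)\le kt\}.$$
The minimum exists because $m$ is right-continuous and eventually zero. The sequence $\theta_k$ is nonincreasing. For $t>0$, the inequality $\theta_k>t$ implies $k<m(t)/t$. Therefore
$$\sum_{k\ge1}\theta_k^2=\int_0^\infty2t\,|\{k:\theta_k>t\}|\,dt\le2\int_0^\infty m(t)\,dt=2\sum_et_e=4\operatorname{cr}(G).$$
Put $\tau_k=\theta_k/2$. Lemma III.2 with $t=\theta_k$ gives (9).

For (1), the terms with $k\le N/2$ are controlled by (9) with $S=V$, together with (3). The other terms satisfy
$$N^2\sum_{k>N/2}\frac{\lambda_k^2}{k^2}\le4\operatorname{tr}\mathbf L^2\le8\sum_vd(v)^2.\qquad\blacksquare$$

**Theorem III.4.** *For every $S\subseteq V$ of size $s\ge4$ and every integer $2\le K\le s/2$,*
$$\frac1s\sum_{v\in S}\sigma_v^2\ \ge\ \frac{c\,s\log^2K}{\operatorname{cr}(G)+\sum_{k\le K}\bar d_k^{\,2}}. \tag{10}$$
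*In particular, (2) holds.*

*Proof.* By Lemma II.1, (9), and Cauchy–Schwarz,
$$\sum_{v\in S}\sigma_v^2\ge cs^2\sum_{k=2}^K\frac1{k^2(\bar d_k+\tau_k)^2}\ge cs^2\,\frac{\big(\sum_{k=2}^K1/k\big)^2}{\sum_{k=2}^K(\bar d_k+\tau_k)^2}.$$
The harmonic sum is at least $\frac12\log K$. The denominator is at most twice the denominator in (10). For (2), take $S=V$ and $K=\lfloor N/2\rfloor$, and use (3). ∎

## IV. Trees of Hubs and Expanders

We now prove a converse to Theorem III.3, in which the sequence $\tau_k$ is prescribed.

### A. Network Construction and Properties

We begin with a standard comparison for local modifications. In this lemma, $\lambda_k$ is read as 1 if $k$ exceeds the order of the graph.

**Lemma IV.1.** *Let $\Gamma,\Gamma'$ have maximum degree at most 4, and let $\iota:V(\Gamma)\to V(\Gamma')$ be at most two-to-one. Suppose that adjacent vertices have images at distance at most 3, and that every vertex of $\Gamma'$ is within distance 3 of the image. Then $\lambda_k(\Gamma')\ge c\lambda_k(\Gamma)$ for all $k\ge2$, and $\operatorname{diam}\Gamma'\le3\operatorname{diam}\Gamma+6$.*

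*Proof.* The diameter bound is immediate. Choose a path of length at most 3 for each edge of $\Gamma$, and one from each vertex of $\Gamma'$ to the image. Each vertex of $\Gamma'$ lies on boundedly many of these paths. Cauchy–Schwarz gives
$$\mathcal E_\Gamma(f\circ\iota)\le C\mathcal E_{\Gamma'}(f),\qquad\|f\|^2\le C\|f\circ\iota\|^2+C\mathcal E_{\Gamma'}(f).$$
Require $f\circ\iota$ to be orthogonal to the first $\min\{k-1,|V(\Gamma)|\}$ eigenvectors of $\Gamma$. Then $\|f\|^2\le C(1+1/\lambda_k(\Gamma))\mathcal E_{\Gamma'}(f)$. The claim follows from the min–max principle and $\lambda_k(\Gamma)\le8$. ∎

For $p\ge4$, take a cubic expander on $2p$ vertices and subdivide $p$ of its edges, including the three at one vertex. Call the result $B_p$, and call the new vertices *ports*. This graph has $3p$ vertices and $4p$ edges. By Lemma IV.1, it has $\lambda_2\ge c$ and diameter at most $C\log p$.

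The construction takes an integer $N\ge200$ and two nonincreasing real sequences $(\delta_k)_{k\ge1}$ and $(\tau_k)_{k\ge1}$ with
$$\delta_k\ge3,\qquad\delta_{2k}\ge\tfrac23\delta_k,\qquad\tau_k\ge0,\qquad\sum_k\tau_k^2<\infty. \tag{11}$$

*Widths.* For $j\ge0$, put $b_j=\max_{0\le i\le j}(2/3)^{j-i}\tau_{2^i}$. Then $\frac23b_j\le b_{j+1}\le b_j$, and
$$\sum_j2^jb_j^2\le\sum_i2^i\tau_{2^i}^2\sum_{r\ge0}(8/9)^r\le18\sum_k\tau_k^2. \tag{12}$$
Define
$$w_j=\min\Big\{\frac N{200},\ \max\Big\{\frac{\delta_{2^{j+2}}}3,\frac{b_j}{100}\Big\}\Big\},\qquad q_j=\lfloor w_j\rfloor,\qquad W_j=2^jw_j.$$
We have $w_j\ge1$ and $\frac23w_j\le w_{j+1}\le w_j$. Thus $q_j\ge w_j/2$ and
$$\tfrac43W_j\le W_{j+1}\le2W_j. \tag{13}$$
Let $J$ be the largest index with $W_J\le N/100$. Then $1\le J\le\log_2N$ and $W_J>N/200$.

*Blocks and strands.* Take the complete binary tree of depth $J$. Join each node at depth $j<J$ to each of its children by $q_j$ internally disjoint paths, called *strands*. Let $p_j$ be the number of strands ending at a node of depth $j$. Writing $j'=\max\{j-1,0\}$, we have $p_j\le3w_{j'}$.

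Replace each node at depth $j$ by a *block*, as follows.

- If $p_j\le\delta_{2^{j+1}}$, the block is a single vertex, called a *hub*.
- Otherwise $p_j\ge4$, and the block is a copy of $B_{p_j}$ with one strand ending at each port.

Mark one strand for each tree edge. In an expander block, attach the marked strands, of which there are at most three, to the ports that have a common neighbor.

*Order.* The number of strands is $Z=\sum_{j<J}2^{j+1}q_j$. By (13),
$$N/400<W_{J-1}\le Z\le6W_J\le0.06N.$$
Since $\sum_j2^jp_j=2Z$, the blocks contain at most $6Z\le0.36N$ vertices. Distribute the remaining vertices as evenly as possible over the interiors of the strands. Each strand receives between 1 and 400 of them. The result is a simple connected graph $T$ on exactly $N$ vertices.

**Lemma IV.2.** *The graph $T$ has at most $1.18N$ edges and diameter at most $C\log N$. Moreover, $d_k\le\delta_k$ for all $k\le N$, and $\operatorname{cr}(T)\le\sum_k\tau_k^2$.*

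*Proof.* A block at depth $j$ contributes at most $p_j$ to $M-N$, and each strand contributes 1. Hence $M\le N+3Z\le1.18N$.

From any vertex, a marked strand can be reached in $C\log N$ steps. Marked strands then lead to the root block in at most 403 steps per level. This bounds the diameter.

A vertex of degree greater than $\delta_k$ is a hub at a depth $j$ with $2^{j+1}<k$. There are fewer than $k$ such nodes, so $d_k\le\delta_k$.

Draw the binary tree with disjoint disks as nodes, and run the strands side by side along its edges. Hubs need no crossings. Inside the disk of an expander block, draw its $4p_j$ edges and $p_j$ strand ends as segments in general position. This uses at most $13p_j^2$ crossings. For such a block,
$$3w_{j'}\ge p_j>\delta_{2^{j+1}}\ge\delta_{2^{j'+2}}.$$
The definition of $w_{j'}$ then forces $w_{j'}\le b_{j'}/100$. By (12),
$$\operatorname{cr}(T)\le\frac{117}{10^4}\sum_j2^jb_{j'}^2\le\frac{351}{10^4}\sum_j2^jb_j^2\le\sum_k\tau_k^2.\qquad\blacksquare$$

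### B. Lower Bounds for All Eigenvalues

**Theorem IV.3.** *For $N\ge200$ and nonincreasing sequences satisfying (11), the graph $T$ has*
$$\lambda_k\ge c\min\Big\{1,\frac kN(\delta_k+\tau_k)\Big\}\qquad(2\le k\le N). \tag{14}$$

*Proof.* Let $f$ be a function on $V(T)$. For a tree node $x$, write $|x|$ for its depth, $\hat x$ for its parent, and $g(x)$ for the mean of $f$ on its block. The spectral gap of $B_p$ gives
$$\sum_x\ \sum_{v\text{ in block }x}(f(v)-g(x))^2\le C\mathcal E(f). \tag{15}$$

For a strand $P$ from a vertex $u$ of block $\hat y$ to a vertex $v$ of block $y$, put
$$\eta_P=(f(u)-g(\hat y))^2+\mathcal E_P(f)+(f(v)-g(y))^2,$$
where $\mathcal E_P$ is the energy on the edges of $P$. The end terms vanish at hubs, and each port ends exactly one strand. Thus (15) gives $\sum_P\eta_P\le C\mathcal E(f)$.

A strand has at most 401 edges. By Cauchy–Schwarz, both $(g(y)-g(\hat y))^2$ and $(f(z)-g(y))^2$, for any vertex $z$ of $P$, are at most $403\eta_P$. Summing over strands, and using (15) for the block vertices, we get
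$$q_i\sum_{|y|=i+1}(g(y)-g(\hat y))^2\le C\mathcal E(f)\qquad(0\le i<J), \tag{16}$$
$$\|f\|^2\le C\sum_xp_{|x|}\,g(x)^2+C\mathcal E(f). \tag{17}$$

Let $U_i=(2^{-i}\sum_{|x|=i}g(x)^2)^{1/2}$. The triangle inequality, (16), and $2^{i+1}q_i\ge W_i$ give
$$U_{i+1}\le U_i+C\sqrt{\mathcal E(f)/W_i}.$$

Fix $0\le j\le J$, and suppose that $g$ vanishes on all nodes of depth at most $j$. This imposes $2^{j+1}-1$ linear conditions on $f$. Summing the last inequality from depth $j$ onward and using (13), we obtain $U_i^2\le C\mathcal E(f)/W_j$ for all $i$. Since $\sum_i2^ip_i=2Z\le N$ and $W_j\le N$, (17) yields
$$\|f\|^2\le CN\mathcal E(f)/W_j.$$
Hence $\lambda_k\ge cW_j/N$ whenever $k\ge2^{j+1}$.

Given $k\ge2$, choose $j$ with $2^{j+1}\le k<2^{j+2}$. If $j>J$, the bound for $J$ gives $\lambda_k\ge c$. Otherwise we use
$$2^j>k/4,\qquad b_j\ge\tau_k,\qquad\delta_{2^{j+2}}\ge\delta_{2k}\ge\tfrac23\delta_k.$$
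These give $W_j\ge c\min\{N,k(\delta_k+\tau_k)\}$, which proves (14). ∎

### C. Networks with the Degrees of Sierpiński Gaskets

**Theorem IV.4.** *Let $N\ge6000$ be divisible by 3, and let $\tau_1\ge\tau_2\ge\dots\ge0$ be square-summable. There is a graph on $N$ vertices with gasket degrees, diameter at most $C\log N$, and crossing number at most $\sum_k\tau_k^2$, which satisfies (14) with $\delta_k=3$.*

*Proof.* Build $T$ on $n=\lfloor N/30\rfloor$ vertices from the sequences $\delta_k=3$ and $\tau_k/2$. It has maximum degree at most 3 and crossing number at most $\frac14\sum\tau_k^2$. Modify it in four steps.

1. For each vertex $v$, take $3-d(v)$ copies of $K_4$ with one edge subdivided, and join $v$ to their subdivision vertices. The graph is now cubic and has between $n$ and $11n$ vertices.
2. Replace vertices by triangles, one at a time, until the order is $n^*=2(N-3)/3$. Each replacement adds two vertices and keeps the graph cubic. Work in rounds, replacing in each round only vertices present at its start. Since $n^*$ is even and $11n\le n^*\le27n$, three rounds suffice.
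3. Take the line graph. It is 4-regular and has $N-3$ vertices.
4. Subdivide three distinct edges.

Steps 1, 2, and 4 add no crossings. For step 3, take an optimal drawing of the cubic graph, in which adjacent edges do not cross. Choose a point on each edge away from the crossings. For each of the three angles at a vertex, join the points on its two edges by a curve that follows those edges closely through the angle. Every portion of an old edge is followed by two curves, one on each side. Each old crossing therefore becomes four, and no others arise.

Lemma IV.1 applies to steps 1, 3, and 4, and to each round of step 2. In steps 1 and 4, $\iota$ is the inclusion. In step 2, a replaced vertex is mapped into its triangle. In step 3, a vertex is mapped to one of its edges. After at most six applications, we have $\lambda_k\ge c\lambda_k(T)$ for $k\le n$ and $\lambda_k\ge c$ for $k>n$, together with the diameter bound. ∎

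## V. Scalings of the Least Network Coherence

We now combine the two preceding sections.

**Theorem V.1.** *Let $N\ge6000$ and $X\ge0$. All minima below are over connected graphs with $N$ vertices, at most $2N-3$ edges, and crossing number at most $X$.*

*(a) For $\Delta\ge3$, among graphs of maximum degree at most $\Delta$,*
$$\min H_{\rm SO}\asymp1+\frac{N\log^2(2+X/\Delta^2)}{X+\Delta^2}. \tag{18}$$

*(b) If $3\mid N$, then among graphs with gasket degrees,*
$$\min H_{\rm SO}\asymp1+\frac{N\log^2(X+2)}{X+1},\qquad\min H_{\rm FO}\asymp\log\Big(2+\frac N{X+1}\Big).$$

*(c) Fix $\gamma>2$ and $\kappa\ge3$, and put $\Delta=\kappa N^{1/(\gamma-1)}$. Among graphs with $d_k\le\kappa(N/k)^{1/(\gamma-1)}$ for all $k$, and with constants depending on $\gamma$ and $\kappa$,*
$$\min H_{\rm SO}\asymp\begin{cases}1,&2<\gamma<3,\\[1mm]1+\dfrac{N\log^2N}{X+N\log N},&\gamma=3,\\[3mm]1+\dfrac{N\log^2(2+X/\Delta^2)}{X+\Delta^2},&\gamma>3.\end{cases}$$

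*Each of these orders is attained by a graph of diameter $O(\log N)$.*

*Proof.* Put $\Lambda=2+X/\Delta^2$.

*Lower bounds for $H_{\rm SO}$.* The constant terms come from (4). For (a), apply (10) with $S=V$ and $K=\lfloor\min\{\Lambda,N/2\}\rfloor$. The denominator is at most $X+\Lambda\Delta^2=2(X+\Delta^2)$. If $\Lambda\le N^2$, then $\log K\ge c\log\Lambda$, as required. If $\Lambda>N^2$, the fraction in (18) is at most $\Lambda^{-1/2}\log^2\Lambda\le C$, so (4) suffices.

Taking $\Delta=4$ gives the lower bound in (b). Part (a) also gives the lower bound for $\gamma>3$. For $\gamma=3$, use (2) and $\sum_vd(v)^2\le\kappa^2N(1+\log N)$.

*Upper bounds for $H_{\rm SO}$.* Any graph satisfying (14) has
$$H_{\rm SO}\le C+CN\sum_{k=2}^N\frac1{k^2(\delta_k+\tau_k)^2}.$$
Take $\delta_k=\max\{3,\Delta k^{-\beta}\}$ with $0\le\beta\le\log_2(3/2)$, which satisfies (11). The choice $\tau_k=0$ gives a planar graph with
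$$H_{\rm SO}\le C+\frac{CN}{\Delta^2}\sum_{k\le N}k^{2\beta-2}. \tag{19}$$
For $X>0$ and an integer $K\ge1$, we may instead take
$$\tau_k=\sqrt{\frac X{k(1+\log K)}}\quad(k\le K),\qquad\tau_k=0\quad(k>K).$$
Then $\sum\tau_k^2\le X$, and
$$H_{\rm SO}\le C+\frac{CN(1+\log K)^2}X+\frac{CN}{\Delta^2}\sum_{K<k\le N}k^{2\beta-2}. \tag{20}$$

Suppose $\beta<1/2$. If $X\le\Delta^2$, use (19), whose sum is bounded in terms of $\beta$. Otherwise use (20) with $K=\lceil\Lambda^{1/(1-2\beta)}\rceil$, for which the last sum is at most $1/((1-2\beta)\Lambda)$. In both cases we obtain the upper bound in (18), with a constant depending only on $\beta$.

The choice $\beta=0$ proves (a). With $\Delta=3$ and Theorem IV.4, it also proves the second-order part of (b). The choice $\beta=1/(\gamma-1)$ proves (c) for $\gamma>3$.

For $\gamma=3$, take $\beta=1/2$. Then (19) gives $C\log N$, and (20) with $K=N$ gives $C+CN\log^2N/X$. The smaller of the two has the stated order.

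For $2<\gamma<3$, take $\beta=\min\{1/(\gamma-1),\log_2(3/2)\}>1/2$ and replace $\Delta$ by $\kappa N^\beta$. The degree bound in (c) still holds, and the right side of (19) is bounded.

*First-order coherence.* In Theorem III.3, monotonicity gives $k\tau_k^2\le X$. For gasket degrees, (9) therefore gives $\lambda_k\le Ck/N$ whenever $X+1<k\le N/2$. Summing reciprocals and using (4) proves the lower bound.

For the upper bound, apply Theorem IV.4 with $\tau_k=\frac12(X/k)^{1/4}$ for $k\le X$ and $\tau_k=0$ otherwise. Then $\sum\tau_k^2\le X$, and
$$H_{\rm FO}\le C+C\sum_{k\le X}\frac1{k\tau_k}+C\sum_{X<k\le N}\frac1k\le C\log\Big(2+\frac N{X+1}\Big).\qquad\blacksquare$$

## VI. Result Analysis

Theorem V.1(b) gives the cost of improving the gasket without changing any degree. Fix $0\le\alpha<1$. If $H_{\rm SO}=O(N^\alpha)$, then $X+1=\Omega(N^{1-\alpha}\log^2(X+2))$. This forces $\log X=\Omega(\log N)$, and hence $X=\Omega(N^{1-\alpha}\log^2N)$. The same order suffices.

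| Target for a network with gasket degrees | Least order of crossings |
|---|---|
| $H_{\rm SO}=O(N)$, the planar optimum | none |
| $H_{\rm SO}=O(N^{\log_34-1})$, as in PSFWs | $N^{2-\log_34}\log^2N$ |
| $H_{\rm FO}=O(1)$, as in PSFWs | $N$ |
| $H_{\rm SO}=O(1)$ | $N\log^2N$ |

The inference in [1] thus survives in a limited form. A planar network needs unbounded degrees to have sublinear $H_{\rm SO}$. However, any crossing budget tending to infinity removes that need, and a vanishing number of crossings per agent reproduces the second-order scaling of the PSFWs. Conversely, by Theorem V.1(c), power-law hubs make bounded $H_{\rm SO}$ possible without crossings when $\gamma<3$, but leave the cost at $\Theta(N\log^2N)$ when $\gamma\ge3$.

The two logarithms have different origins. For bounded degree and $X\asymp N$, inequality (9) gives $\lambda_k=O(\sqrt{k/N})$. This is the spectral behavior of a four-dimensional torus, and it yields one logarithm in $H_{\rm SO}$. It cannot be improved for any single $k$, as Theorem IV.3 shows with $\tau_1=\dots=\tau_k=\sqrt{X/k}$ and all later terms zero. The second logarithm arises because all scales share the budget $\sum\tau_k^2\le X$. Bounding the eigenvalues one at a time therefore cannot give (2).

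The obstruction also applies to almost all agents individually. Apply (10) and (3) to the set of agents with $\sigma_v^2\le B$. If this set has size $s\ge4$, then
$$s\log^2s\le CB\Big(\operatorname{cr}(G)+\sum_vd(v)^2\Big).$$
When the quantity in parentheses is $o(N\log^2N)$, only $o(N)$ agents have variance below any fixed level.

## VII. Conclusion

We determined, up to constant factors, the least second-order coherence of sparse networks with a given crossing budget, under a maximum degree bound, a power-law degree bound, or the exact degree sequence of the Sierpiński gasket. The lower bounds follow from an inequality that treats crossings as a square-summable addition to the degree sequence. Trees of hubs and expanders attain them.

The results concern undirected networks with unit gains, and the constants have not been optimized. It remains open whether the least coherence has an asymptotic leading constant, and how the trade-off changes when the agents' positions are prescribed and links must be straight.

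## References

[1] W. Xu, B. Wu, Z. Zhang, Z. Zhang, H. Kan, and G. Chen, "Coherence scaling of noisy second-order scale-free consensus networks," arXiv:2101.08403, 2021.

[2] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[3] S. Patterson and B. Bamieh, "Consensus and coherence in fractal networks," *IEEE Trans. Control Netw. Syst.*, vol. 1, 2014.

[4] Y. Yi, Z. Zhang, and S. Patterson, "Scale-free loopy structure is resistant to noise in consensus dynamics in complex networks," *IEEE Trans. Cybern.*, vol. 50, 2020.

[5] P. Koebe, "Kontaktprobleme der konformen Abbildung," *Ber. Sächs. Akad. Wiss. Leipzig, Math.-Phys. Kl.*, vol. 88, 1936.

[6] A. Grigor'yan, Y. Netrusov, and S.-T. Yau, "Eigenvalues of elliptic operators and geometric applications," *Surveys in Differential Geometry*, vol. IX, 2004.

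[7] G. Kokarev, "Conformal volume and eigenvalue problems," arXiv:1712.08150.

[8] B. Bollobás, "The isoperimetric number of random regular graphs," *European J. Combin.*, vol. 9, 1988.

[9] D. A. Spielman and S.-H. Teng, "Spectral partitioning works: Planar graphs and finite element meshes," *Linear Algebra Appl.*, vol. 421, 2007.

[10] J. A. Kelner, J. R. Lee, G. N. Price, and S.-H. Teng, "Metric uniformization and spectral bounds for graphs," *Geom. Funct. Anal.*, vol. 21, 2011.

[11] J. R. Lee, "Conformal growth rates and spectral geometry on distributional limits of graphs," arXiv:1701.01598.

[12] O. Amini and D. Cohen-Steiner, "A transfer principle and applications to eigenvalue estimates for graphs," arXiv:1409.4228.

[13] B. Kolbe and J. Spalding-Jamieson, "On eigenvalue bounds for bounded genus graphs and minor-free graphs," arXiv:2608.27179, 2026.

[14] F. T. Leighton, "New lower bound techniques for VLSI," *Math. Systems Theory*, vol. 17, 1984.

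[15] J. Pach, F. Shahrokhi, and M. Szegedy, "Applications of the crossing number," *Algorithmica*, vol. 16, 1996.

[16] O. Sýkora and I. Vrťo, "On VLSI layouts of the star graph and related networks," *Integration*, vol. 17, 1994.

[17] N. Korevaar, "Upper bounds for eigenvalues of conformal metrics," *J. Differential Geom.*, vol. 37, 1993.

[18] C. E. Leiserson, "Fat-trees: Universal networks for hardware-efficient supercomputing," *IEEE Trans. Comput.*, vol. C-34, 1985.

[19] O. Gurel-Gurevich and A. Nachmias, "Recurrence of planar graph limits," *Ann. of Math.*, vol. 177, 2013.
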